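# Cross-Validation with Many Unknown Discontinuities: A Sharp Threshold for the Limiting Distribution of the Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** For equally spaced nonparametric regression, Wu and Chu (1993) adjusted cross-validation for a fixed number of separated jumps and recovered the classical normal limit of the bandwidth, with relative error $n^{-1/10}$. We determine how many jumps this limit can tolerate. The regression function is a smooth nonlinear curve plus a piecewise linear function with $q$ breaks. The number $q$ is unknown, and the sizes and spacings of the breaks are arbitrary. With suitable tuning, a screened version of cross-validation has the classical limit if the errors are sub-Gaussian and $q\log n=o(n^{1/10})$, or if the errors have all moments and $q=O(n^\gamma)$ with $\gamma<1/10$. For normal errors, $q\log n=o(n^{1/10})$ is also necessary for any selector to have a limit at this rate that is stable under perturbations of the curve. The perturbed second derivatives are required to converge in mean square and to be exponentially square integrable. If they must converge uniformly, the condition remains necessary up to a factor $\log\log n$.

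*Key words and phrases:* Asymptotic normality, bandwidth selection, change points, cross-validation, lower bound, mean average square error.

## 1. Introduction

A kernel regression estimator depends on a bandwidth, which is commonly chosen by cross-validation. The target of this choice is the minimizer of the mean average square error (MASE). For regression functions with two continuous derivatives, Härdle, Hall and Marron (1988) proved that the relative error of the cross-validated bandwidth is asymptotically normal and of order $n^{-1/10}$.

Wu and Chu (1993) showed that a single jump changes this behavior, and proposed smoothing separately between estimated jump points. Their Theorem 2 states that the adjustment restores the classical limit. It assumes a known, fixed number of separated jumps with fixed, distinct magnitudes. Their Remark 3.2 allows the number to be overestimated, but the regression function stays fixed, so every jump eventually becomes easy to find.

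Much has been learned about discontinuous regression since then. For estimating jump locations, see, for example, Müller (1992) and Loader (1996). For choosing the detection bandwidth and the number of jumps, see Gijbels and Goderniaux (2004) and Xia and Qiu (2015). Spokoiny (1998) and Abramovich, Antoniadis and Pensky (2007) give nearly optimal rates for estimating the curve without knowledge of its jumps. The jump-preserving smoothers of Pein (2021), Storath and Weinmann (2024) and Pelagatti, Maranzano and Gatto Ronchieri (2026) use cross-validation for tuning, while Pein and Shah (2025) show that large jumps can mislead it. We know of no limiting distribution for a selected bandwidth when the jumps may be numerous, adjacent or too small to detect, and of no lower bound on their cost in bandwidth selection.

This paper gives both. We screen short stretches of the data for lack of linear fit and cross-validate on the stretches that pass. For sub-Gaussian errors and suitable tuning, all conclusions of Wu and Chu's Theorem 2 hold for this procedure, with the same constants, provided that

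$$q\log n=o(n^{1/10}).\tag{1.1}$$

Nothing else is assumed about the breaks, and they may include changes of slope. For normal errors we prove a converse. If (1.1) fails, no selector has a limiting distribution at the rate $n^{-1/10}$ that is locally uniform over the smoothness class (A.1) below. The logarithm in (1.1) is therefore exact for that class.

The threshold has a simple interpretation. The unit interval holds about $n^{1/5}$ smoothing windows, so the noise in the rescaled cross-validation equation is of order $n^{1/10}$. A jump just below the detection level can contribute a term of order $\log n$ to the same equation. The converse shows that no other method can remove these contributions, because such jumps can be imitated by random smooth bumps that do change the optimal bandwidth.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 proves them. The results are asymptotic, and no simulation study is reported.

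## 2. Regression Settings

We observe

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=0,1,\ldots,n,\tag{2.1}$$

where

$$m=r+\psi.\tag{2.2}$$

The function $r$ is smooth, and $\psi$ is linear on each of at most $q+1$ intervals that partition $[0,1]$. All of $r$, $\psi$ and $q$ may depend on $n$. No bound is placed on the values or slopes of $\psi$, or on the lengths of the intervals. Any function with a bounded second derivative on each of finitely many intervals has the form (2.2), as is seen by integrating that derivative twice.

We identify a function with the vector of its values at the design points. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_{\mathcal J}$ is its restriction to an index set $\mathcal J$.

Given a kernel $K$ and a bandwidth $h$, put $u_{ji}=(x_i-x_j)/h$. The local linear smoother $S=S_h$ has entries

$$S_{ji}=\frac{K(u_{ji})}{nh}(1,0)M_j^{-1}\binom{1}{u_{ji}},\qquad M_j=\sum_{i=0}^n\frac{K(u_{ji})}{nh}\begin{pmatrix}1&u_{ji}\\u_{ji}&u_{ji}^2\end{pmatrix}.\tag{2.3}$$

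For $x_j\in[h,1-h]$ these are the Nadaraya–Watson weights. Near the endpoints they take the place of the projected data used by Wu and Chu. The leave-one-out smoother $L=L_h$ has $L_{jj}=0$ and $L_{ji}=S_{ji}/(1-S_{jj})$ for $i\ne j$.

An oracle who knew $\psi$ would use $\psi+S_h(Y-\psi)$, whose MASE is

$$d_0(h)=n^{-1}E\|S_h(r+\epsilon)-r\|^2.$$

Fix $\rho\in(0,1/10]$. The oracle bandwidth $h_0$ minimizes $d_0$ over $H_n^0=[n^{-1+\rho},n^{-\rho}]$.

We now describe the procedure. It uses a screening width $b$ and a penalty $\lambda$. Divide $\{0,\ldots,n\}$ into consecutive cells $\mathcal C_k$, each with between $nb$ and $2nb$ indices, and let $\mathcal N_k$ be the union of $\mathcal C_k$ and its adjacent cells. Let $\hat f_k$ minimize

$$\|Y-f\|_{\mathcal N_k}^2+\lambda s(f),\tag{2.4}$$

where $s(f)$ is the least number of cuts that divide $\mathcal N_k$ into intervals on which $f$ is linear. This is the usual jump-penalized least squares fit, and it can be computed by dynamic programming; see Boysen et al. (2009) and Yu, Chatterjee and Xu (2022).

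The cell $\mathcal C_k$ is *retained* if $s(\hat f_k)=0$. For $j\in\mathcal C_k$, define

$$\hat m_h(x_j)=\begin{cases}(S_hY)_j&\text{if }\mathcal C_k\text{ is retained},\\ \hat f_k(x_j)&\text{otherwise}.\end{cases}$$

The MASE of this estimator and the screened cross-validation score are

$$d_M(h)=n^{-1}E\|\hat m_h-m\|^2,\qquad \mathrm{CV}(h)=n^{-1}\sum_{k\text{ retained}}\|Y-L_hY\|_{\mathcal C_k}^2.$$

Their minimizers over $H_n=[n^{-1+\rho},b]$ are denoted by $h_M$ and $\hat h_{\mathrm{CV}}$.

## 3. Results

We use the following assumptions.

**(A.1)** The derivative $r'$ is absolutely continuous, and $\int(r''-r_0'')^2\to0$ for a fixed function $r_0$ with $0<\int (r_0'')^2<\infty$. Also, $\sup_n\int\exp\{c(r'')^2\}<\infty$ for some $c>0$.

**(A.2)** The kernel $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and has two continuous derivatives on the real line.

**(A.3)** The errors are independent, with a fixed common distribution having mean zero, variance $\sigma^2>0$ and finite moments of all orders.

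**(A.4)** We have $nb^5\to\infty$ and $\lambda/(nb^5\log n)\to\infty$. Either the errors are sub-Gaussian, or $\lambda\ge n^\eta$ for some $\eta>0$.

**(A.5)** The quantity $\Delta_n=(q+1)\lambda n^{-1/5}$ tends to zero.

Every fixed nonlinear $r$ with a uniformly continuous second derivative, as in Wu and Chu (1993), satisfies (A.1). With $G(x)=-xK'(x)$ and $*$ denoting convolution, put

$$\alpha_1=\sigma^2\int K^2,\qquad \beta_r=\frac14\Big(\int x^2K\Big)^2\int(r_0'')^2,\qquad \ell_r=\Big(\frac{\alpha_1}{4\beta_r}\Big)^{1/5},$$

$$\Gamma=\int\{K*(K-G)-(K-G)\}^2,\qquad \mathrm{VAR}_r=\frac{8\,\ell_r\Gamma}{25(\int K^2)^2}.$$

These agree with the constants in their paper. The first result compares the estimator with the oracle.

**Theorem 1.** *Under (A.1)–(A.5), uniformly for $h\in H_n$,*

$$d_M(h)=d_0(h)\{1+O(\Delta_n)\}=\{\alpha_1(nh)^{-1}+\beta_rh^4\}\{1+o(1)\}.\tag{3.1}$$

*Moreover, $h_0\sim\ell_rn^{-1/5}$ and $h_M/h_0=1+O(\Delta_n)$.*

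The second result describes the selected bandwidth.

**Theorem 2.** *Under (A.1)–(A.5),*

$$\hat h_{\mathrm{CV}}/h_M\to1\quad\text{almost surely},\tag{3.2}$$

$$\hat h_{\mathrm{CV}}/h_M-1=O_p(n^{-1/10}+\Delta_n).\tag{3.3}$$

*If, in addition, $(q+1)\lambda=o(n^{1/10})$, then*

$$n^{1/10}(\hat h_{\mathrm{CV}}/h_M-1)\Rightarrow N(0,\mathrm{VAR}_r),\tag{3.4}$$

$$n^{1/5}\{d_M(\hat h_{\mathrm{CV}})/d_M(h_M)-1\}\Rightarrow2\,\mathrm{VAR}_r\,\chi_1^2.\tag{3.5}$$

*All four statements also hold with $(d_0,h_0)$ in place of $(d_M,h_M)$.*

Since $\psi$ may change arbitrarily with $n$, these limits are uniform over the positions and sizes of the breaks.

We turn to the converse. Fix a nonlinear $r_0$ with a bounded second derivative, and a sequence of integers $q_n\ge1$. Call a sequence of regression functions *admissible* if $r$ satisfies (A.1) with this $r_0$ and $\psi$ is a step function with at most $q_n$ jumps. A *selector* is any positive statistic $\tilde h$; it may use knowledge of $r_0$, $\sigma$ and $q_n$. Call it *regular* if $n^{1/10}(\tilde h/h_0-1)$ converges in distribution to the same limit along every admissible sequence.

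**Theorem 3.** *Assume (A.2), and let the errors be independent $N(0,\sigma^2)$ with $\sigma>0$.*

*(a) A regular selector exists if and only if $q_n\log n=o(n^{1/10})$. In that case $\hat h_{\mathrm{CV}}$ is regular for suitable $b$ and $\lambda$.*

*(b) Suppose admissibility also requires $r''-r_0''$ to be continuous and to tend to zero uniformly. A regular selector can then exist only if $q_n\log n/\log\log n=o(n^{1/10})$.*

*(c) If $n^{1/20}\le q_n\le n^{1/10+1/2000}$, there is $c>0$ such that every selector satisfies*

$$\liminf_{n\to\infty}P\big(|\tilde h/h_0-1|\ge c\,q_nn^{-1/5}\log n\big)\ge\tfrac12\tag{3.6}$$

*along some admissible sequence. On the larger range $n^{1/20}\le q_n\le n^{1/5}$, the same holds with $(\log n)^{-4}$ in place of $\log n$.*

Three remarks complete this section.

**Remark 3.1.** The tuning need not depend on $q$. The choice $b=n^{-1/5}\log n$, $\lambda=n^{1/20}$ gives (3.1)–(3.5) for every regression function and error distribution in Wu and Chu's Theorem 2. With the same $b$ and $\lambda=n^\eta$, the results allow $q=o(n^{1/10-\eta})$ for any $\eta\in(0,1/10)$. For sub-Gaussian errors, the choice $nb^5=\log\log n$, $\lambda=\log n(\log\log n)^2$ comes within a factor $(\log\log n)^2$ of (1.1). To reach (1.1) itself we use an upper bound on $q$.

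**Remark 3.2.** The MASE tolerates more jumps than the limit law does. For normal errors and suitable tuning, (3.1) holds when $q\log n=o(n^{1/5})$. This order cannot be increased. A vector with $s$ nonzero entries is a step function with at most $2s$ jumps. The minimax total squared error for such vectors is $(2+o(1))\sigma^2s\log(n/s)$ when $s\to\infty$ and $s/n\to0$ (Donoho et al. (1992)). Hence no estimator has MASE $O(n^{-4/5})$ uniformly in $\psi$ when $q\log n/n^{1/5}\to\infty$.

**Remark 3.3.** Two gaps remain. In the smaller class of Theorem 3(b), the necessary and sufficient conditions differ by $\log\log n$. For $q$ between $n^{1/10+1/2000}$ and $n^{1/5}/\log n$, the bounds (3.3) and Theorem 3(c) match only up to logarithmic factors.

## 4. Proofs

Throughout, $n$ is large, $C$ denotes a constant that may change from line to line, and

$$\partial=h\,\frac{d}{dh},\qquad v=v(h)=(nh)^{-1}+h^4\ge n^{-4/5}.$$

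Under (A.4) and (A.5), $bn^{1/5}\le nb^5\le\lambda=o(n^{1/5})$. Hence $H_n\subset H_n^0$ and

$$(q+1)(\lambda+b/h)/n\le2\Delta_nv.\tag{4.1}$$

An event has *overwhelming probability* if the probability of its complement decreases faster than every power of $n$. For any fixed $c>0$, each of the bounds

$$|a^T\epsilon|\le c\lambda^{1/2}\|a\|,\qquad|\epsilon^TA\epsilon-\sigma^2\operatorname{tr}A|\le\lambda^{1/2}\|A\|_F+\lambda\|A\|_{op}\tag{4.2}$$

has overwhelming probability, with a probability bound that does not depend on the nonrandom $a$ or $A$. Here $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms.

To see this when $\lambda\ge n^\eta$, use Theorem 2 of Whittle (1960): the $L^p$ norms of the two left sides are at most $C_p\|a\|$ and $C_p\|A\|_F$. For sub-Gaussian errors, the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin (2013)) bound each failure probability by $2e^{-c'\lambda}$. Thus (4.2) may be applied to polynomially many forms at once. In particular, $\|\epsilon\|^2\le Cn$ with overwhelming probability.

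By Riemann summation, the matrices $M_j$ are uniformly positive definite on $H_n^0$, and $\partial^lM_j$ is bounded for $l\le2$. The entries of $\partial^lS$ and $\partial^lL$ are therefore $O((nh)^{-1})$, and they vanish when $|x_i-x_j|\ge h$.

Let $T$ stand for any of $\partial^l(I-S)$ and $\partial^l(I-L)$, $l\le2$. Such a matrix has bounded absolute row and column sums, and it annihilates linear functions. Taylor's formula and the Cauchy–Schwarz inequality give

$$(Tg)_j^2\le Ch^3\int_{|x-x_j|<h}(g'')^2,\qquad\|Tg\|^2\le Cnh^4\int(g'')^2.\tag{4.3}$$

The first two lemmas concern the oracle. They follow the approach of Härdle, Hall and Marron (1988), and are proved here because $r$ varies with $n$.

**Lemma 1.** *Under (A.1)–(A.3), uniformly on $H_n^0$,*

$$\partial^ld_0(h)=(-1)^l\alpha_1(nh)^{-1}+4^l\beta_rh^4+o(v),\qquad l=0,1,2.\tag{4.4}$$

**Proof.** We have $nd_0=\sigma^2\|S\|_F^2+\|(I-S)r\|^2$. For $x_j\in[h,1-h]$, differentiate $S_{ji}=K(u_{ji})/\sum_{i'}K(u_{ji'})$ and apply Riemann summation. This gives

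$$\partial^l\sum_iS_{ji}^2=(-1)^l(nh)^{-1}\Big\{\int K^2+o(1)\Big\}.$$

The other rows form a fraction $O(h)$ of the total, and each contributes $O((nh)^{-1})$.

By (4.3), $n^{-1}h^{-4}\partial^l\|(I-S)r\|^2$ is a quadratic form in $r''$ that is uniformly bounded on $L^2[0,1]$. By (A.1) and density, it suffices to find its limit for a fixed $r$ with continuous $r''$. In that case

$$\partial^l((S-I)r)_j=2^{l-1}h^2r''(x_j)\int x^2K+o(h^2)$$

uniformly in the interior rows, and the remaining rows are $O(h^2)$. Leibniz's rule gives (4.4). ∎

Suppose a function $d$ satisfies (4.4) on $H_n$ or $H_n^0$. The case $l=0$ shows that its minimizer satisfies $h_d\sim\ell_rn^{-1/5}$. Thus $h_d$ is an interior point and $4\beta_rh_d^4\sim\alpha_1/(nh_d)$. Taylor expansion in $\log h$ then gives, whenever $h/h_d\to1$,

$$\partial d(h)=\{5+o(1)\}\frac{\alpha_1}{nh_d}\log\frac h{h_d},\qquad\frac{d(h)}{d(h_d)}-1=\{2+o(1)\}\log^2\frac h{h_d}.\tag{4.5}$$

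Next define

$$\mathrm{CV}_0=n^{-1}\{\|(I-L)(r+\epsilon)\|^2-\|\epsilon\|^2\},\qquad Z=\mathrm{CV}_0-E\,\mathrm{CV}_0.$$

**Lemma 2.** *Under (A.1)–(A.5), the following hold.*

*(i) Uniformly on $H_n$, $\partial^l(E\,\mathrm{CV}_0-d_0)=O(v/(nh))$ for $l=0,1$.*

*(ii) With overwhelming probability, $|Z|\le C\Delta_n^{1/2}v$ throughout $H_n$.*

*(iii) If $\tilde h/h_0\to1$ in probability, then $nh_0^{1/2}\,\partial Z(\tilde h)\Rightarrow N(0,8\sigma^4\Gamma)$.*

**Proof.** Since $\operatorname{tr}L=0$, we have $nE\,\mathrm{CV}_0=\|(I-L)r\|^2+\sigma^2\|L\|_F^2$. Row $j$ of $I-L$ is row $j$ of $I-S$ divided by $1-S_{jj}$, and $\partial^lS_{jj}=O((nh)^{-1})$. With (4.3), this proves (i).

Put $a=(I-L)^T(I-L)r$ and $A=L^TL-L-L^T$. Then

$$nZ=2a^T\epsilon+\epsilon^TA\epsilon-\sigma^2\operatorname{tr}A.$$

For $l\le2$, the entries of $\partial^lA$ are $O((nh)^{-1})$ and vanish when $|x_i-x_j|\ge2h$. Consequently,

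$$\|\partial^la\|^2\le Cnh^4,\qquad\|\partial^lA\|_F^2\le C/h,\qquad\|\partial^lA\|_{op}\le C.\tag{4.6}$$

Apply (4.2) on a grid of mesh $n^{-3}$ in $\log h$. At the grid points,

$$|Z|\le C\{(\lambda v/n)^{1/2}+\lambda/n\}\le C\Delta_n^{1/2}v.$$

When $\|\epsilon\|^2\le Cn$ we have $|\partial Z|\le C$, which extends the bound to all of $H_n$. This proves (ii).

For (iii), first take $h=h_0$. We claim that $\|\partial a\|^2=o(nh^4)$. By (4.3) and density, we may again assume that $r''$ is fixed and continuous. The vector $\partial a$ is a sum of two terms $T_1^TT_2r$, where $\{T_1,T_2\}=\{I-L,\partial(I-L)\}$. In the interior, $(T_2r)_j$ is a constant multiple of $h^2r''(x_j)$ plus $o(h^2)$. The columns of $T_1$ indexed by $x_i\in[2h,1-2h]$ sum to zero. The corresponding entries of $T_1^TT_2r$ are therefore $o(h^2)$, and the other $O(nh)$ entries are $O(h^2)$. This proves the claim, so the linear part of $nh^{1/2}\partial Z$ is $o_p(1)$.

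The diagonal part of its quadratic form has variance $O((nh)^{-1})$. For the remaining part, uniformly at distance more than $2h$ from the endpoints,

$$nh(\partial A)_{ji}=-2\{K*(K-G)-(K-G)\}(u_{ji})+o(1).$$

Hence $h\|\partial A\|_F^2\to4\Gamma$. We have $\Gamma>0$, because the function in braces has Fourier transform $t\hat K'(t)\{1-\hat K(t)\}$, which is not identically zero.

We now use Theorem 5.2 of de Jong (1987). It implies that a standardized quadratic form in independent centered variables with a fixed common law of finite variance is asymptotically normal, provided its matrix is symmetric, has zero diagonal, and has operator norm negligible relative to its Frobenius norm. By (4.6), this applies to the off-diagonal part of $\partial A$ and proves (iii) at $h_0$.

Finally, (4.6) gives $E|\partial^2Z|\le Cn^{-9/10}$ for $h\asymp n^{-1/5}$. Integrating in $\log h$, for $0<\zeta\le1$,

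$$E\sup_{|\log(h/h_0)|\le\zeta}|\partial Z(h)-\partial Z(h_0)|\le C\zeta n^{-9/10}.$$

Since $nh_0^{1/2}\asymp n^{9/10}$, we may replace $h_0$ by $\tilde h$. ∎

We next study the screening step. Let $q_k+1$ be the number of pieces of $\psi$ that contain a design point of $\mathcal N_k$. Then $\sum_kq_k\le3q$.

On the interval spanned by $\mathcal N_k$, Jensen's inequality and (A.1) give $\int(r'')^2\le Cb\log n$. Let $e_k$ be $r$ minus its tangent line at the left end of that interval. Then, uniformly in $k$,

$$\|e_k\|_{\mathcal N_k}^2\le Cnb^5\log n=o(\lambda).\tag{4.7}$$

Let $\gamma_k$ be the nonrandom distance, in $\|\cdot\|_{\mathcal N_k}$, from $m$ to the linear functions. For $h\le b$, the rows of $T$ in $\mathcal C_k$ involve only indices in $\mathcal N_k$. Therefore

$$\|Tr\|_{\mathcal C_k}^2\le C\lambda,\qquad\|Tm\|_{\mathcal C_k}\le C\gamma_k,\tag{4.8}$$

and $Tm=Tr$ on $\mathcal C_k$ when $q_k=0$. If $\mathcal C_k$ is retained, then $\hat f_k$ is linear, so $\gamma_k\le\|\hat f_k-m\|_{\mathcal N_k}$.

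**Lemma 3.** *Under (A.1)–(A.5), with overwhelming probability, every cell with $q_k=0$ is retained and every cell with $q_k\ge1$ satisfies $\|\hat f_k-m\|_{\mathcal N_k}^2\le4\lambda q_k$. For all outcomes,*

$$\|\hat f_k-m\|_{\mathcal N_k}^2\le C\{\lambda(q+1)+\|\epsilon\|^2\}.\tag{4.9}$$

**Proof.** We use the standard basic inequality for penalized least squares, with all norms taken on $\mathcal N_k$. Put $f_k=m-e_k$, $\xi=e_k+\epsilon$ and $\hat s=s(\hat f_k)$. Since $s(f_k)\le q_k$,

$$\|Y-\hat f_k\|^2+\lambda\hat s\le\|\xi\|^2+\lambda q_k.$$

This gives (4.9).

The difference $\hat f_k-f_k$ is linear on each piece of a partition with at most $\hat s+q_k+1$ intervals. Let $\Pi$ be the projection onto the piecewise linear functions on this partition. Expanding the last display and using $2xy\le x^2/2+2y^2$ yields

$$\tfrac12\|\hat f_k-f_k\|^2+\lambda\hat s\le\lambda q_k+2\|\Pi\xi\|^2.$$

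There are $O(n^2)$ intervals of indices. By (4.2), with overwhelming probability the projection of $\epsilon$ onto the linear functions on each of them has squared norm at most $\lambda/32$. With (4.7), this gives $\|\Pi\xi\|^2\le(\hat s+q_k+1)\lambda/8$. Thus

$$\tfrac12\|\hat f_k-f_k\|^2+\tfrac34\lambda\hat s\le\tfrac54\lambda q_k+\tfrac14\lambda.$$

If $q_k=0$, this forces $\hat s=0$. If $q_k\ge1$, it gives $\|\hat f_k-f_k\|^2\le3\lambda q_k$, and (4.7) completes the proof. ∎

**Proof of Theorem 1.** Compare the squared errors of $\hat m_h$ and the oracle cell by cell. On the event of Lemma 3, they agree whenever $q_k=0$.

For a cell with $q_k\ge1$, put $V_k=\sum_{l\le2}\|\partial^lS\epsilon\|_{\mathcal C_k}^2$, so that $EV_k\le Cb/h$. Whether or not the cell is retained, Lemma 3 and (4.8) bound both squared errors, and their first two $\partial$-derivatives, by $C(\lambda q_k+V_k)$. There are at most $3q$ such cells.

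Off the event, (4.8) and (4.9) bound the same quantities in every cell by $C\{\lambda(q+1)+\|\epsilon\|^2\}$. By the Cauchy–Schwarz inequality, this part of the expectation is smaller than every power of $n$. Summing over the cells and using (4.1), we obtain

$$\partial^l(d_M-d_0)=O(\Delta_nv),\qquad l=0,1,2.$$

This proves (3.1) and shows that $d_M$ satisfies (4.4). Since $\partial d_M(h_M)=0$, we have $\partial d_0(h_M)=O(\Delta_nn^{-4/5})$. Now (4.5) gives $h_M/h_0=1+O(\Delta_n)$. ∎

**Proof of Theorem 2.** Define

$$c_k(g)=\|(I-L)(g+\epsilon)\|_{\mathcal C_k}^2-\|\epsilon\|_{\mathcal C_k}^2,\qquad\mathrm{CV}_1=n^{-1}\sum_{k\text{ retained}}c_k(m).$$

The difference $\mathrm{CV}-\mathrm{CV}_1$ does not depend on $h$, and $\mathrm{CV}_0=n^{-1}\sum_kc_k(r)$. On the event of Lemma 3, the terms with $q_k=0$ cancel in $\mathrm{CV}_1-\mathrm{CV}_0$. Every remaining term belongs to the following list:

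$$c_k(r)\ \text{ with }q_k\ge1;\qquad c_k(m)\ \text{ with }q_k\ge1\text{ and }\gamma_k^2\le4\lambda q_k.$$

This list is nonrandom. We bound all its members at once, so the dependence between screening and cross-validation plays no role.

Let $P_k$ be the coordinate projection onto $\mathcal C_k$. By (4.8), for each member of the list and $l\le2$, the quantity $\partial^lc_k$ is the sum of three terms:

- a constant of order $O(\lambda q_k)$;
- a linear form in $\epsilon$ whose coefficient vector has squared norm $O(\lambda q_k)$;
- a quadratic form with matrix $\partial^l(L^TP_kL-P_kL-L^TP_k)$.

That matrix has bounded operator norm, and its trace and squared Frobenius norm are $O(b/h)$. By (4.2), with overwhelming probability,

$$|\partial^lc_k|\le C(\lambda q_k+b/h),\qquad l=0,1,$$

for all members of the list and all points of the grid in Lemma 2. The bound extends to $H_n$ because $|\partial^{l+1}c_k|\le Cn$ when $\|\epsilon\|^2\le Cn$. By (4.1), with overwhelming probability,

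$$|\partial^l(\mathrm{CV}_1-\mathrm{CV}_0)|\le C\Delta_nv\quad\text{on }H_n,\qquad l=0,1.\tag{4.10}$$

Lemma 2, (4.10) and the Borel–Cantelli lemma give $\sup_{H_n}|\mathrm{CV}_1-d_0|/v\to0$ almost surely. Hence $\hat h_{\mathrm{CV}}\sim\ell_rn^{-1/5}$ almost surely, which is (3.2).

In particular, $\partial\mathrm{CV}_1(\hat h_{\mathrm{CV}})=0$ eventually. Lemma 2(i) and (4.10) turn this equation into

$$\partial d_0(\hat h_{\mathrm{CV}})=-\partial Z(\hat h_{\mathrm{CV}})+O_p(\Delta_nn^{-4/5}).$$

By (4.5),

$$\log\frac{\hat h_{\mathrm{CV}}}{h_0}=-\{1+o_p(1)\}\frac{h_0^{1/2}}{5\alpha_1}\cdot nh_0^{1/2}\partial Z(\hat h_{\mathrm{CV}})+O_p(\Delta_n).$$

By Lemma 2(iii), $n^{1/10}$ times the first term on the right converges to the centered normal law with variance $8\sigma^4\Gamma\ell_r/(25\alpha_1^2)=\mathrm{VAR}_r$. This proves (3.3) and (3.4) for $h_0$, and Theorem 1 transfers them to $h_M$. The second formula of (4.5), applied to $d_0$ and to $d_M$, gives both versions of (3.5). ∎

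For the lower bounds we compare two priors built from the positive and negative parts of a signed measure. This device is taken from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For lower bounds on bandwidth selection without jumps, see Hall and Marron (1991). For the related problem of estimating a quadratic functional of a sparse vector, see Collier, Comminges and Tsybakov (2017). The additional task here is to make smooth functions and step functions imitate one another.

From now on the errors are normal, and we rescale so that $\sigma=1$. Put $w=\lceil\ell_rn^{4/5}\rceil/n$. Choose $N\asymp n^{1/5}$ centers $\tau_k\in[1/4,3/4]$, spaced $12w$ apart, each midway between two design points.

A *shape* is a function $g$ that vanishes outside $[-4,4]$. Its copy at $\tau_k$ is

$$g^{[k]}(x)=(nw)^{-1/2}g((x-\tau_k)/w).$$

Since $nw^5\asymp1$, we have $\sup|(g^{[k]})''|\le C\sup|g''|$. Define $\|g\|_w=\|g^{[1]}\|$ and

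$$\Lambda(g)=\exp\{\langle g^{[1]},\epsilon\rangle-\tfrac12\langle g^{[1]},g^{[1]}\rangle\},\qquad Q_h(g)=\partial\langle(I-S)g^{[1]},(I-S)g^{[1]}\rangle.$$

For complex shapes, the brackets are extended bilinearly and the norm uses absolute values. Then

$$\|\Lambda(g)\|_{L^2}=\exp(\|g\|_w^2/2),\qquad|Q_h(g)|\le C\|g\|_w^2.\tag{4.11}$$

Let $\chi$ be the indicator of $[-3,3)$, and let $h\in[w/2,2w]$. At signed distance $uh$ from the upward jump, $|u|<1$, the vectors $(nw)^{1/2}(I-S)\chi^{[1]}$ and $(nw)^{1/2}\partial(I-S)\chi^{[1]}$ equal $\operatorname{sgn}(u)\int_{|u|}^1K+o(1)$ and $uK(u)+o(1)$. The downward jump contributes equally to $Q_h$. Hence, uniformly in $h$,

$$Q_h(\chi)=\frac{8h}{w}\int_0^1uK(u)\int_u^1K(x)\,dx\,du+o(1)\asymp1.\tag{4.12}$$

Let $\nu_0,\nu_1$ be measures on real shapes with the same total mass $W\ge1$. Suppose that each shape is either a step function or *smooth*, meaning twice continuously differentiable with $|g''|\le D$. Suppose also that $\|g\|_w\le CB$ for all these shapes, where $B\ge1$.

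Given $p>0$, define prior $i$ as follows. Independently at each center, draw a shape from $(p/N)\nu_i$, take the zero shape with the remaining probability, and attach a random sign. Add the smooth copies to $r_0$ to form $r$. The sum of the step copies is $\psi$.

**Lemma 4.** *Put $\theta=\|\int\Lambda\,d(\nu_1-\nu_0)\|_{L^2}$ and $\delta_n=pB^2n^{-1/5}$. Suppose that*

$$p/W\to\infty,\qquad pW(1+D^2)/N\to0,\qquad p^2\theta^2/N\to0,\tag{4.13}$$

*and that, uniformly for $h\in[w/2,2w]$,*

$$\int_{\mathrm{smooth}}Q_h\,d(\nu_1-\nu_0)\asymp B^2.\tag{4.14}$$

*Then the total variation distance between the two marginal laws of $Y$ tends to zero. There are nonrandom $t_0,t_1$ such that $t_0-t_1\asymp\delta_n$ and $\log h_0=t_i+o_p(\delta_n)$ under prior $i$.*

**Proof.** The data around different centers are independent. Around one center, the density of $Y-r_0$ relative to pure noise is

$$1-\frac{pW}{N}+\frac p{2N}\int\{\Lambda(g)+\Lambda(-g)\}\,d\nu_i(g)\ge\frac12.$$

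The chi-square divergence between the two densities is thus at most $2p^2\theta^2/N^2$. For the full data it is at most $\exp(2p^2\theta^2/N)-1$, which tends to zero.

Under either prior, $E\int(r''-r_0'')^2\le CpWD^2/N\to0$. By (4.3), the prior mean $\bar d_i$ of $d_0$ satisfies (4.4), and $d_0$ itself satisfies (4.4) with $o_p$ in place of $o$. Let $e^{t_i}$ minimize $\bar d_i$.

For $h\le2w$, the vectors $Tg^{[k]}$ at different centers have disjoint supports. Therefore $\partial d_0(h)$ equals its value for $r_0$ plus $n^{-1}\sum_kX_k$, with independent $X_k$. Here $X_k=0$ unless a smooth shape $g$ is drawn at $\tau_k$, in which case

$$X_k=Q_h(g)\pm2\,\partial\langle(I-S)r_0,(I-S)g^{[k]}\rangle.$$

Since $r_0''$ is bounded, (4.3) gives $|X_k|\le CB^2$. The signed term has mean zero, so (4.14) gives

$$\partial\bar d_1(e^{t_0})=\partial(\bar d_1-\bar d_0)(e^{t_0})\asymp pB^2/n.$$

By (4.5), $t_0-t_1\asymp\delta_n$.

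Under prior $i$, the variable $\partial d_0(e^{t_i})$ has mean zero and standard deviation at most $CB^2(pW)^{1/2}/n=o(pB^2/n)$. Another application of (4.5) gives the last assertion. ∎

**Proof of Theorem 3.** If $q_n\log n=o(n^{1/10})$, choose $a_n\to\infty$ so slowly that $q_na_n^2\log n=o(n^{1/10})$. Theorem 2, with $nb^5=a_n$ and $\lambda=a_n^2\log n$, proves sufficiency in (a). The rest of the proof has four steps.

*Step 1: Consequences of Lemma 4.* Suppose the lemma applies with $\delta_n\to0$. Suppose also that there are sets $\mathcal M_n$, of probability tending to one under both priors, such that every sequence $m_n\in\mathcal M_n$ is admissible.

The two events $|\log\tilde h-t_i|<|t_0-t_1|/2$ are disjoint. Because the marginal laws merge, the $i$th event has probability at most $1/2+o(1)$ under prior $i$ for at least one $i$. Hence, for some $c>0$ and some $m_n\in\mathcal M_n$,

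$$P(|\tilde h/h_0-1|\ge c\delta_n)\ge\tfrac12-o(1).\tag{4.15}$$

If $\delta_n\asymp n^{-1/10}$, then no selector is regular. Indeed, for a regular selector with limit law $F$, the convergence is uniform over $\mathcal M_n$, since otherwise we could pick an admissible sequence along which it fails. Thus $n^{1/10}(\log\tilde h-t_i)\Rightarrow F$ under prior $i$. As the marginal laws merge, both convergences hold under prior $0$. Along a subsequence, $n^{1/10}(t_0-t_1)$ has a finite nonzero limit. Then $F$ is invariant under a nonzero translation, which is impossible.

This argument also applies when the priors are defined only along a subsequence, since we may take $m_n=r_0$ for the other $n$.

*Step 2: Smooth shapes that imitate a step.* Write $K_s=s^{-1}K(\cdot/s)$. Put $\chi_0=\chi*K_1$ and $\chi_j=\chi*K_{2^{-j}}-\chi*K_{2^{1-j}}$ for $j\ge1$. Then $|\chi_j|\le1$ and $|\chi_j''|\le C4^j$.

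For $j\ge1$, the function $\chi_j$ is supported within $2^{1-j}$ of $\pm3$. The points $\tau_1\pm3w$ lie midway between design points, so at most $4nt$ design points are within distance $t$ of either one. It follows that $\|\chi_j\|_w^2\le C2^{-j}$, and that only finitely many $\chi_j^{[1]}$ are nonzero on the design.

For an integer $\kappa\ge1$, let

$$J=\Big\lfloor\frac{\log n}{200}\Big\rfloor,\qquad B^2=\frac{c_0J}{\kappa},\qquad R=1+\frac1{4\kappa},\qquad g_z=B\sum_{j\ge0}z^{j+\kappa}\chi_j,$$

where $c_0>0$ is a small constant. On the design, $g_z^{[1]}$ is a polynomial in $z$, equal to $B\chi^{[1]}$ at $z=1$. Since $R\le5/4<\sqrt2$ and $R^\kappa\le e^{1/4}$, we have $\|g_z\|_w\le CB$ for complex $|z|\le R$, with $C$ independent of $\kappa$ and $c_0$. For real $|z|\le1/8$, the shape $g_z$ is smooth with $D=CB8^{-\kappa}$.

We extrapolate from these smooth shapes to $z=1$. Take the nodes $z_i=i/(8J)$, $|i|\le J$, and let $\omega_i$ be the value at $1$ of the $i$th Lagrange polynomial. Then $\sum\omega_i=1$ and

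$$\sum_i|\omega_i|\le\sum_i\frac{(9J)^{2J}}{(J+i)!\,(J-i)!}=\frac{(18J)^{2J}}{(2J)!}\le(9e)^{2J}\le n^{7/200}.$$

Let $\Omega(z)=\prod_i(z-z_i)$. For an entire function $\Phi$ with values in a Hilbert space, Hermite's remainder formula is

$$\Phi(1)-\sum_i\omega_i\Phi(z_i)=\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{\Omega(1)\Phi(z)}{\Omega(z)(z-1)}\,dz.$$

On the circle, $|\Omega(1)/\Omega(z)|\le R^{-2J-1}$, because $(1-z_i^2)/(R^2-z_i^2)\le R^{-2}$. Also $\log R\ge1/(5\kappa)$. The remainder therefore has norm at most

$$4\kappa e^{-2J/(5\kappa)}\max_{|z|=R}\|\Phi(z)\|.\tag{4.16}$$

Let $\nu_1$ put mass $\omega_i^+$ on $g_{z_i}$. Let $\nu_0$ put mass $\omega_i^-$ on $g_{z_i}$ and mass one on the step shape $B\chi$. The common total mass satisfies $1\le W\le n^{7/200}$.

Apply (4.16) to $\Phi(z)=\Lambda(g_z)$ and to $\Phi(z)=Q_h(g_z)$. For $c_0$ small enough, (4.11) gives

$$\theta\le4\kappa e^{-J/(5\kappa)},\qquad\Big|\sum_i\omega_iQ_h(g_{z_i})-B^2Q_h(\chi)\Big|\le CB^2\kappa e^{-2J/(5\kappa)}.$$

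We shall use $\kappa=1$ and $\kappa=\lceil\log\log n\rceil$. In both cases $B\to\infty$ and $\theta\to0$, and (4.12) yields (4.14).

*Step 3: Parts (a), (b) and inequality (3.6).* Take $\kappa=1$ and $p=q/4$, where $q\le q_n$ and $n^{1/20}\le q\le n^{1/10+1/2000}$. Then

$$\theta=O(n^{-1/1000}),\qquad p/W\to\infty,\qquad pW/N=O(n^{-1/20}),\qquad D^2=O(\log n),$$

so (4.13) holds.

Let $\mathcal M_n$ consist of the outcomes with at most $2p$ step shapes and at most $2pW$ nonzero shapes. Its prior probabilities tend to one by Chebyshev's inequality. On $\mathcal M_n$, the function $\psi$ has at most $q$ jumps. The difference $r''-r_0''$ is $O((\log n)^{1/2})$ and vanishes outside a set of measure $O(n^{-1/20})$. Hence (A.1) holds for a sufficiently small $c$.

Here $\delta_n\asymp qn^{-1/5}\log n$. With $q=q_n$, (4.15) gives (3.6).

If the condition in (a) fails, then $q_n\ge\zeta n^{1/10}/\log n$ along a subsequence, for some $\zeta>0$. Take $q=\lfloor\zeta n^{1/10}/\log n\rfloor$ there. Then $\delta_n\asymp n^{-1/10}$, and Step 1 excludes a regular selector.

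If the condition in (b) fails, take $\kappa=\lceil\log\log n\rceil$ and $q=\lfloor\zeta n^{1/10}\log\log n/\log n\rfloor\le q_n$ along a subsequence. Now $p^2/N\to0$, so (4.13) again holds, and again $\delta_n\asymp n^{-1/10}$. The difference $r''-r_0''$ is continuous, and

$$\sup|r''-r_0''|\le CB8^{-\kappa}\le C(\log n)^{1/2-\log8}\to0.$$

This proves (b).

*Step 4: The larger range in (c).* We now imitate a smooth shape by steps, using Richardson extrapolation in the number of steps. Since $\|\chi*K_s-\chi\|_w\le Cs^{1/2}$, (4.12) allows us to fix $s\in(0,1]$ such that $\phi=\chi*K_s$ has $Q_h(\phi)\asymp1$. Let $U_1,U_2,\ldots$ be independent with density $K_s$, and put

$$\bar\chi_k=k^{-1}\sum_{l=1}^k\chi(\cdot-U_l).$$

This random step shape has mean $\phi$, at most $2k$ jumps, and $\|\bar\chi_k\|_w^2\le8$.

Write the Hermite expansion of $\Lambda$ as $\Lambda(g)=\sum_j\Lambda_j(g)$. The term $\Lambda_j(g)$ is a homogeneous polynomial of degree $j$ in $g$, with $L^2$ norm $\|g\|_w^j/\sqrt{j!}$. Expand $\Lambda_j(\bar\chi_k)$ multilinearly and average over the $U_l$. A pattern with $i$ distinct indices has weight $k(k-1)\cdots(k-i+1)/k^j$. Thus $E_U\Lambda_j(\bar\chi_k)$ is a polynomial in $1/k$ of degree at most $j$, with constant term $\Lambda_j(\phi)$.

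Now put $J=\lceil\log n\rceil$ and $k_0=4J^2$. Every point of $[0,1/k_0]$ is within $k_0^{-2}$ of a node $1/k$, $k_0\le k\le k_0^2$. For a polynomial $P$ of degree at most $J$, Markov's inequality on this interval gives $\max|P'|\le2J^2k_0\max|P|$. It follows that $|P(0)|\le2\max_k|P(1/k)|$. By the Hahn–Banach theorem, there are weights $\omega_k$ such that

$$\sum_k|\omega_k|\le2,\qquad\sum_k\omega_kP(1/k)=P(0)\quad\text{for all such }P.$$

Let $\nu_0$ give weight $\omega_k^+$ to the law of $\bar\chi_k$. Let $\nu_1$ give weight $\omega_k^-$ to that law and mass one to $\phi$. The masses agree, $W\le2$ and $D=O(1)$, and (4.14) holds with $B=1$. The Hermite terms of degree at most $J$ cancel, so

$$\theta\le3\sum_{j>J}8^{j/2}/\sqrt{j!},$$

which decreases faster than every power of $n$.

Take $p=q_n/(8k_0^2)\asymp q_n(\log n)^{-4}$. For $n^{1/20}\le q_n\le n^{1/5}$, condition (4.13) holds. Let $\mathcal M_n$ consist of the outcomes with at most $4p$ nonzero shapes; its prior probabilities tend to one. On $\mathcal M_n$ there are at most $8pk_0^2=q_n$ jumps, and $r''-r_0''$ is bounded and supported on a set of measure $O((\log n)^{-4})$. These sequences are admissible. Since $\delta_n\asymp q_nn^{-1/5}(\log n)^{-4}$, (4.15) completes the proof. ∎

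## References

Abramovich, F., Antoniadis, A. and Pensky, M. (2007). Estimation of piecewise-smooth functions by amalgamated bridge regression splines. *Sankhyā* **69**, 1–27.

Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Statist.* **37**, 157–183.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261–277.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54**, 41–81.

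Gijbels, I. and Goderniaux, A. C. (2004). Bandwidth selection for changepoint estimation in nonparametric regression. *Technometrics* **46**, 76–86.

Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90**, 149–173.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83**, 86–101.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Loader, C. R. (1996). Change point estimation using nonparametric regression. *Ann. Statist.* **24**, 1667–1678.

Müller, H. G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20**, 737–761.

Pein, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

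Pein, F. and Shah, R. D. (2025). Cross-validation for change-point regression: pitfalls and solutions. *Bernoulli* **31**, 388–411.

Pelagatti, M., Maranzano, P. and Gatto Ronchieri, G. C. (2026). Smoothing splines with some discontinuities. arXiv:2610.33137.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Spokoiny, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26**, 1356–1378.

Storath, M. and Weinmann, A. (2024). Smoothing splines for discontinuous signals. *J. Comput. Graph. Statist.* **33**, 651–664.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5**, 302–305.

Wu, J. S. and Chu, C. K. (1993). Nonparametric function estimation and bandwidth selection for discontinuous regression functions. *Statistica Sinica* **3**, 557–576.

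Xia, Z. and Qiu, P. (2015). Jump information criterion for statistical inference in estimating discontinuous curves. *Biometrika* **102**, 397–408.

Yu, Y., Chatterjee, S. and Xu, H. (2022). Localising change points in piecewise polynomials of general degrees. *Electron. J. Statist.* **16**, 1855–1890.
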